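\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{{\rm E}\,}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\bw}{{\mathbf W}}
\newcommand{\bg}{{\mathbf G}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\pair}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title[Gaussian fluctuations without fourth moments]{Gaussian fluctuations of Wigner beta ensembles around the matching polynomial, without fourth moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

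\begin{abstract}
We study real, complex and quaternion Wigner matrices whose off-diagonal entries are centered, have a common variance and satisfy Lindeberg's condition for the second moment. We center the linear spectral statistic (LSS) of a test function in $W^{10,1}(\mathbb R)$ at the zeros of the matching polynomial weighted by the squared norms of the entries. The result is asymptotically Gaussian without any rescaling. No higher moment, symmetry, isotropy or identical distribution is assumed. The limit is explicit along every sequence on which certain covariance parameters converge. Under a row-wise Lindeberg condition we then reduce the random centering to a sum of independent variables. Finally, for centered entries with prescribed variances and convergent covariance parameters, we show that the usual central limit theorem (CLT) for smooth LSS holds if and only if it holds for the function $x^2$.
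\end{abstract}

\maketitle

\section{Introduction}

Hermitian random matrices with real, complex and quaternion entries model the three symmetry classes $\beta=1,2,4$ of Dyson \cite{D62}. A basic question is how little must be assumed about independent entries for the spectrum to behave as in the Gaussian ensembles. For the semicircular law, two moments and Lindeberg's condition are enough \cite{P72,YBH}.

More has been needed for the fluctuations of linear spectral statistics. Bai and Yao \cite{BY} proved the CLT for $\beta=1,2$ and analytic test functions, and Yin \cite{Yin} proved it for $\beta=4$. Yin assumes a common fourth moment, a Lindeberg condition for that moment, and isotropy: the four real coordinates of an entry are uncorrelated and have equal variances. For real or complex matrices the test functions may be far less regular \cite{LP,Sh,SW,LS}, and complex entries with general second moments are treated in \cite{BX}. All these results use at least four moments. With heavier tails the fluctuations grow with $n$ and depend on the tail. This was shown by Benaych-Georges, Guionnet and Male \cite{BGM} for heavy-tailed matrices, and by Benaych-Georges and Maltsev \cite{BM} for resolvents of matrices with i.i.d.\ entries having tails $cx^{-\alpha}$, $2<\alpha<4$; see also \cite{LM}.

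We show that Gaussian fluctuations of order one persist under the hypotheses of the semicircular law. The part that diverges depends only on the diagonal and on the norms of the entries, and it is removed by subtracting the linear statistic of the zeros of a matching polynomial (Theorem \ref{th1}). Studying these zeros under a row-wise Lindeberg condition, we get limit theorems with deterministic centering and no assumption on the shape of the tails (Theorem \ref{th2}). We then recover the theorem of \cite{Yin} without isotropy, and with its fourth moment hypotheses replaced by a necessary and sufficient condition (Theorem \ref{th3}). Our test functions have ten derivatives. The gain is in the assumptions on the entries, and we do not improve the regularity thresholds of \cite{Sh,SW,LS}.

Several ingredients are borrowed. Real-rootedness and the path identity for matching polynomials are due to Heilmann and Lieb \cite{HL}. Godsil and Gutman \cite{GG} observed that averaging the characteristic polynomial over random signs gives the matching polynomial. Dividing out a sign-independent factor and expanding the rest in cycles is familiar from the work of Aizenman, Lebowitz and Ruelle \cite{ALR} on spin glasses. Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG} treated the characteristic polynomial of non-Hermitian i.i.d.\ matrices by a second moment bound followed by convergence of coefficients, and we use the same scheme. Ratios of matching polynomials with deterministic weights occur in the work of Koehler and Leung \cite{KL} on Wigner matrices. The two main estimates proved here are the bound \eqref{second}, which holds in the whole upper half-plane, and Theorem \ref{swap}, which handles asymmetric entries without a third moment.

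\section{Some Definitions And Main Results}

We identify a quaternion with a matrix $q=\left(\begin{smallmatrix}a&b\\-\bar b&\bar a\end{smallmatrix}\right)$, $a,b\in\mathbb C$. Its conjugate is $q^*$, its norm is $|q|=(\det q)^{1/2}$, and its real part is $\Re q=\frac12\tr q$. Real and complex entries are special cases.

Let $\bw_n=(w_{jk})=n^{-1/2}(x_{jk})$ be an $n\times n$ quaternion matrix with $w_{kj}=w_{jk}^*$. The entries with $j\le k$ are independent, and their laws may depend on $j,k,n$. As a complex $2n\times2n$ matrix, $\bw_n$ has eigenvalues $\lambda_1,\lambda_1,\dots,\lambda_n,\lambda_n$. Put $V=\{1,\dots,n\}$ and
\[
d_j=w_{jj}\in\mathbb R,\qquad t_e=t_{jk}=|w_{jk}|^2\quad\text{for an edge } e=\{j,k\},\ j\ne k .
\]

\begin{definition}
The matching polynomial of $S\subset V$ is
\[
\mu_S(z)=\sum_{\mathcal M}\ \prod_{e\in\mathcal M}(-t_e)\prod_{j\in S\text{ not covered by }\mathcal M}(z-d_j),
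\]
where $\mathcal M$ runs over all sets of pairwise disjoint edges in $S$. We write $\mu=\mu_V$. Its zeros $\nu_1,\dots,\nu_n$ are real (Lemma \ref{match}).
\end{definition}

Let $F$ be the semicircular law on $[-2,2]$. Define
\begin{gather*}
L_n(f)=\sum_jf(\lambda_j),\qquad N_n(f)=\sum_jf(\nu_j),\\
\Delta_n(f)=L_n(f)-N_n(f),\qquad G_n(f)=L_n(f)-n\int f\,dF .
\end{gather*}
Let $\cF$ be the real Sobolev space $W^{10,1}(\mathbb R)$, with norm $\|f\|=\sum_{k=0}^{10}\|f^{(k)}\|_{L^1}$. The letter $C$ denotes constants that do not depend on $n$. The Chebyshev coefficients
\[
\psi_l(f)=\frac1{2\pi}\int_{-\pi}^{\pi}f(2\cos\theta)\cos(l\theta)\,d\theta
\]
satisfy $|\psi_l(f)|\le C\|f\|(1+l)^{-4}$. The role of $1/\beta$ will be played by
\[
v_{n,l}=\sum_{j_1,\dots,j_l\text{ distinct}}\E\big(\Re(w_{j_1j_2}w_{j_2j_3}\cdots w_{j_lj_1})\big)^2,\qquad l\ge3 .
\]
We use the following conditions.
\begin{itemize}
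\item[(a)] $\E x_{jk}=0$ for all $j,k$, $\E|x_{jk}|^2=1$ for $j\ne k$, and $\E x_{jj}^2=\sigma^2$.
\item[(b)] $n^{-1}\sum_{j\ne k}\E t_{jk}I(t_{jk}>\delta)\to0$ for every $\delta>0$.
\item[(b$'$)] $\max_j\sum_{k\ne j}\E t_{jk}I(t_{jk}>\delta)\to0$ for every $\delta>0$.
\item[(c)] $v_{n,l}\to v_l$ for every $l\ge3$.
\end{itemize}
Condition (b) is Lindeberg's condition. It follows from (b$'$), which holds whenever the $x_{jk}$, $j<k$, have one fixed law with finite variance. Under (a) we have $0\le v_{n,l}\le1$, so every subsequence has a further subsequence on which (c) holds.

\begin{remark}\label{rv}
The map $u\mapsto quq^*$ on purely imaginary quaternions is multiplicative in $q$ and has trace $4(\Re q)^2-|q|^2$. Let $\mathbf T_n$ be the $3n\times3n$ matrix with zero diagonal blocks whose $(j,k)$ block is the expectation of this map for $q=w_{jk}$. Under (a) the blocks have norm at most $1/n$, so
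\[
v_{n,l}=\tfrac14(1+\tr\mathbf T_n^l)+O(1/n).
\]
If the real coordinates of every off-diagonal $x_{jk}$ are uncorrelated, with variances $a_0,\dots,a_3$, then $v_l=\frac14\big(1+\sum_{i=1}^3(2a_0+2a_i-1)^l\big)$. In particular $v_l=1/\beta$ for the Wigner $\beta$ ensembles of \cite{Yin}.
\end{remark}

\begin{definition}
We call $Y_n=\sum_j\varphi_{n,j}(d_j)+\sum_e\varphi_{n,e}(t_e)$ an \emph{additive statistic} if the real functions $\varphi_{n,j}$ and $\varphi_{n,e}$ have a common Lipschitz constant independent of $n$.
\end{definition}

Our main result is the following.

\begin{thm}\label{th1}
Assume {\rm(a)}, {\rm(b)} and {\rm(c)}. Then $\{\Delta_n(f):f\in\cF\}$ converges in finite dimensional distributions to the Gaussian process
\[
\Delta(f)=\sum_{l\ge3}\Big(\sqrt{2lv_l}\,\psi_l(f)\,\xi_l+2v_l\,\psi_{2l}(f)\Big),
\]
where the $\xi_l$ are independent $N(0,1)$ variables. Moreover $\E\Delta_n(f)\to\E\Delta(f)$, and for every additive statistic $Y_n$,
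\begin{equation}\label{indep}
\E e^{i(\Delta_n(f)+Y_n)}-\E e^{i\Delta(f)}\,\E e^{iY_n}\to0 .
\end{equation}
\end{thm}

To describe the centering $N_n(f)$, put
\[
\Phi_f(d)=\begin{cases}\sum_{l\ge1}\psi_l(f)d^l,&|d|\le1,\\ f(d+1/d)-\sum_{l\ge0}\psi_l(f)d^{-l},&|d|>1,\end{cases}
\qquad \Psi_f(t)=\Phi_f(\sqrt t)+\Phi_f(-\sqrt t).
\]
The two expressions for $\Phi_f$ agree at $d=\pm1$, and $\Psi_f(t)=2\sum_{l\ge1}\psi_{2l}(f)t^l$ for $t\le1$. Both functions vanish at $0$, and their suprema and Lipschitz constants are at most $C\|f\|$. Set
\[
Y_n(f)=\sum_j\Phi_f(d_j)+\sum_e\Psi_f(t_e),\qquad b_n^2=1+\sum_e\E\min(t_e^2,1),
\]
and write $X^\circ=X-\E X$.

\begin{thm}\label{th2}
Assume {\rm(a)} and {\rm(b$'$)}, and let $f\in\cF$. Then
\begin{equation}\label{lin}
\Var\big(N_n(f)-Y_n(f)\big)=o(b_n^2).
\end{equation}
Consequently:
\begin{itemize}
\item[(1)] If $b_n\to\infty$ and $b_n^{-2}\Var Y_n(f)\to s^2$, then $L_n(f)^\circ/b_n\Rightarrow N(0,s^2)$.
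\item[(2)] If $b_n$ is bounded, {\rm(c)} holds and $Y_n(f)^\circ\Rightarrow Y$, then $L_n(f)^\circ\Rightarrow Y+\Delta(f)^\circ$, where the two summands are independent.
\end{itemize}
\end{thm}

Since $\Var Y_n(f)\le C\|f\|^2b_n^2$, every subsequence has a further subsequence to which (1) or (2) applies. The variable $Y$ need not be Gaussian. For example, if $t_e$ takes two values, one of which is $1$ and has probability $2/n^2$, then $Y$ is $\Psi_f(1)$ times a centered Poisson variable.

\begin{thm}\label{th3}
Assume {\rm(a)} and {\rm(c)}, and let $M\ge1$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\delta>0$,
\[
\sum_{j,k}\E|w_{jk}|^2I(|w_{jk}|>\delta)\to0,\qquad\text{and}\qquad\sum_{j\ne k}\E|w_{jk}|^4I(|w_{jk}|\le1)\to M .
\]
\item[(ii)] Indexed by the real Borel functions that are $C^{10}$ near $[-2,2]$, the process $G_n$ converges in finite dimensional distributions to the Gaussian process with mean
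\[
(\sigma^2-1)\psi_2(f)+(M-2)\psi_4(f)+\sum_{l\ge3}(2v_l-1)\psi_{2l}(f)
\]
and covariance
\[
\sigma^2\psi_1(f)\psi_1(g)+2(M-1)\psi_2(f)\psi_2(g)+2\sum_{l\ge3}lv_l\,\psi_l(f)\psi_l(g).
\]
\item[(iii)] $G_n(x^2)\Rightarrow N(\sigma^2-1,2(M-1))$.
\end{itemize}
\end{thm}

\begin{remark}
The hypotheses of \cite{Yin} imply (a), (i), and (c) with $v_l=1/\beta$. Since $\sum_{l\ge1}\psi_{2l}(f)=\frac14(f(2)+f(-2))-\frac12\psi_0(f)$, Theorem \ref{th3} contains both main theorems of that paper. The coefficient of $\psi_2(f)\psi_2(g)$ is printed there as $2(M-2/\beta)$. The value $2(M-1)$ is the one given by the resolvent covariance in \cite[Theorem 3.1]{Yin}, and by direct computation for $f=g=x^2$.
\end{remark}

\begin{remark}
Condition (b) cannot be deleted from Theorem \ref{th1}. Let $w_{jk}=\pm\sqrt2$ with probability $1/(4n)$ each, and $w_{jk}=0$ otherwise. The expected number of cycles in the graph of nonzero entries is at most $1/24$. By Lemma \ref{det}, $\Delta_n\equiv0$ with probability at least $23/24$, although $v_l=1$.

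Nor can the centering be made deterministic. Take $f\in\cF$ equal to $x^2-4$ on $[-2,2]$ and nonnegative elsewhere. Then $\Psi_f(t)\ge2\min(t,1)$, so $\Var Y_n(f)\ge4b_n^2-C$. For a fixed entry law with infinite fourth moment we have $b_n\to\infty$. Theorem \ref{th2} then shows that $L_n(f)-a_n$ is not tight for any constants $a_n$.
\end{remark}

\section{Proof of Theorem \ref{th1}}

For $z\in\mathbb C^+$ write $\eta=\Im z$ and $\eta_*=\min(\eta,1)$. Let $m=m(z)=\int(z-x)^{-1}dF(x)$, so that $m+1/m=z$, $\Im m<0$ and $|m|\le1/\eta$. Differentiating $\log(z-2\cos\theta)=-\log m-2\sum_{l\ge1}l^{-1}m^l\cos l\theta$ gives
\begin{equation}\label{psi}
\psi_l\big((z-\cdot)^{-1}\big)=-m^{l-1}m',\qquad l\ge0 .
\end{equation}
With $\Log$ the principal logarithm, put
\[
D(z)=\sum_j\big(\Log(z-\lambda_j)-\Log(z-\nu_j)\big).
\]
Lemma \ref{test} attaches to $f\in\cF$ a complex measure $\rho=\rho_f$ on $\mathbb C^+$ such that
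\begin{equation}\label{rep}
\Delta_n(f)=\pair D,\qquad\text{where}\quad\pair\phi=\Im\int\phi\,d\rho,\qquad\|\rho\|:=\int\eta_*^{-8}d|\rho|\le C\|f\| .
\end{equation}

Let $\widetilde\bw_n$ be obtained by multiplying $w_{jk}$ and $w_{kj}$, $j<k$, by independent uniform signs $\varepsilon_{jk}$, independent of $\bw_n$. This changes neither $\mu$ nor any additive statistic. Let $\widetilde\Delta_n$ be the corresponding process. Put
\[
\kappa_{jk}=\E t_{jk}\min(t_{jk},1)^{1/4},\qquad\bar\kappa_n=\frac1n\sum_{j\ne k}\kappa_{jk}.
\]
Under (a) and (b), $\bar\kappa_n\to0$. We shall prove the following two results.

\begin{thm}\label{sym}
Under {\rm(a)}, $\E\widetilde\Delta_n(f)^2\le C\|f\|^2$ for $f\in\cF$. If {\rm(b)} and {\rm(c)} also hold, then the two variables $\widetilde\Delta_n(f)$ formed from the same $\bw_n$ and two independent arrays of signs converge jointly to independent copies of $\Delta(f)$.
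\end{thm}

\begin{thm}\label{swap}
Assume {\rm(a)}, and let $Y_n$ be an additive statistic. If $\|\rho_f\|\le1/12$, then
\[
\big|\E e^{i(\Delta_n(f)+Y_n)}-\E e^{i(\widetilde\Delta_n(f)+Y_n)}\big|\le C\|\rho_f\|\,\bar\kappa_n,
\]
where $C$ depends only on the Lipschitz constant in $Y_n$.
\end{thm}

These imply Theorem \ref{th1} as follows. Fix $f$ and let $\chi(\theta)=\E e^{i\theta\Delta(f)}$. By Theorem \ref{sym}, $\E(e^{i\theta\widetilde\Delta_n(f)}\mid\bw_n)\to\chi(\theta)$ in $L^2$. Theorem \ref{swap} therefore gives
\begin{equation}\label{small}
\E e^{i(\theta\Delta_n(f)+Y_n)}-\chi(\theta)\E e^{iY_n}\to0
\end{equation}
for all $\theta$ in a neighbourhood of $0$. Taking $Y_n=0$ shows that $\Delta_n(f)$ is tight. Every limit point has the moments of $\Delta(f)$, and hence its law.

Now let $(X,Z)$ be a limit point of $(\Delta_n(f),e^{iY_n})$. Since $X$ is Gaussian, $\E Ze^{i\theta X}$ is entire in $\theta$. It equals $\chi(\theta)\E Z$ near $0$ by \eqref{small}, and so also at $\theta=1$. This proves \eqref{indep}. Finite dimensional convergence follows by linearity in $f$. Finally, apply Theorem \ref{swap} to $\theta f$ and $Y_n=0$, divide by $\theta$ and let $\theta\to0$. We obtain $|\E\Delta_n(f)-\E\widetilde\Delta_n(f)|\le C\|f\|\bar\kappa_n$, and $\E\widetilde\Delta_n(f)\to\E\Delta(f)$ by Theorem \ref{sym}.

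\subsection{Tightness for the symmetrized matrix}

In this subsection and the next, $D$ and the entries $w_{jk}$ refer to $\widetilde\bw_n$. A cycle is undirected and has at least three vertices. For a family $\cC$ of vertex-disjoint cycles, let $|\cC|$ be its number of vertices and $t(\cC)$ the product of $t_e$ over its edges. We use the notation $t(\gamma)$ in the same way for paths. Put
\[
w(\cC)=\prod_{(j_1\cdots j_l)\in\cC}\big(-2\Re(w_{j_1j_2}\cdots w_{j_lj_1})\big),\qquad Q_\cC=\frac{\mu_{V-\cC}}{\mu},
\]
where $V-\cC$ means that the vertices of $\cC$ are deleted. By Lemma \ref{det},
\[
R(z):=e^{D(z)}=\sum_\cC w(\cC)Q_\cC(z).
\]
The empty family contributes $1$. The ratios $Q_\cC$ do not involve the signs, so the terms are orthogonal. We claim that
\begin{equation}\label{second}
\E|R(z)-1|^2\le\exp(\eta^{-4})-1,\qquad z\in\mathbb C^+ .
\end{equation}

Consider families of $r$ cycles, for which $w(\cC)^2\le4^rt(\cC)$. There are at least $6^rr!$ ways to order the cycles and to give each a root and an orientation. Let $j_1,\dots,j_r$ be the roots and $U=V-\{j_1,\dots,j_r\}$. Deleting the roots leaves disjoint directed paths $\gamma_1,\dots,\gamma_r$ in $U$, and Lemma \ref{match}(1) gives
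\[
|Q_\cC|\le\eta^{-r}\,|\mu_{U-\gamma_1-\dots-\gamma_r}/\mu_U| .
\]
The weights of the $2r$ edges of $\cC$ at the roots are independent of the entries in $U$. Their expectation gives a factor $n^{-2r}$. Applying Lemma \ref{match}(2) to $\gamma_r,\dots,\gamma_1$ in turn, with at most $n$ starting points each time, we get
\[
\sum_{\gamma_1,\dots,\gamma_r}t(\gamma_1)\cdots t(\gamma_r)\,|\mu_{U-\gamma_1-\dots-\gamma_r}/\mu_U|^2\le(n\eta^{-2})^r .
\]
There are at most $n^r$ choices of roots. These families therefore contribute at most $\eta^{-4r}/r!$, and \eqref{second} follows.

We next pass from $R$ to its logarithm. Fix $z=x+i\eta$. Let $T$ be the least number $2^k$, $k\ge1$, such that $|R(x+is)-1|\le1/2$ for all $s\ge2^k$. By \eqref{second} and the sub-mean value inequality on discs of radius $2^{k-1}$,
\[
\E\sup_{2^k\le s\le2^{k+1}}|R(x+is)-1|^2\le C2^{-4k}.
\]
Hence ${\rm P}(T>2^k)\le C2^{-4k}$ and $\E T^3\le C$. Since $D$ is continuous and vanishes at infinity, we have $D(x+is)=\Log R(x+is)$ for $s\ge T$, and so $|D(x+is)|\le1$ there.

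Suppose $\eta<T$, and put
\[
J=\int_{\Im\zeta>\eta_*/4}|R(\zeta)|^2(1+|\zeta-x|)^{-3}\,d^2\zeta .
\]
By \eqref{second}, $\E J\le C\exp(256\eta_*^{-4})$. Markov's inequality gives $\|\log^+J\|_{L^6}\le C\eta_*^{-4}$. On the disc with center $x+iT$ and radius $T-\eta_*/2$, the sub-mean value inequality gives $|R|^2\le C\eta_*^{-2}T^3J$. The Borel--Carath\'eodory inequality on this disc yields
\[
|D(z)|\le C\eta_*^{-1}T\big(1+\log(T/\eta_*)+\log^+J\big).
\]
By H\"older's inequality, $\|D(z)\|_{L^2}\le C\eta_*^{-5}$ for all $z\in\mathbb C^+$. Together with \eqref{rep}, this proves the first assertion of Theorem \ref{sym}.

\subsection{Finite dimensional convergence for the symmetrized matrix}

The maps $\widetilde\Delta_n,\Delta:\cF\to L^2$ are uniformly bounded. By Lemma \ref{test}(2), it suffices to prove joint convergence of $\widetilde\Delta_n((z-\cdot)^{-1})=R'(z)/R(z)$ at finitely many points with $\Im z=3$, for both arrays of signs.

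\subsubsection{Replacing the matching ratios}
Let $\eta\ge2$ and put $a_N=\sum_{|\cC|=N}w(\cC)$. On $N$ given vertices, the sum of $4^{\text{number of cycles}}$ over all families covering them is at most $\sum_{\pi\in S_N}2^{\text{number of cycles of }\pi}=(N+1)!$. Therefore
\begin{equation}\label{coef}
\E a_N^2=\sum_{|\cC|=N}\E w(\cC)^2\le N+1 .
\end{equation}
We show that, uniformly in $\eta\ge2$,
\begin{equation}\label{repl}
\E\Big|R-\sum_Na_Nm^N\Big|^2=\sum_\cC\E w(\cC)^2\big|Q_\cC-m^{|\cC|}\big|^2\to0 .
\end{equation}
Since $|Q_\cC|$ and $|m|^{|\cC|}$ are at most $2^{-|\cC|}$, \eqref{coef} allows us to fix $N=|\cC|\ge3$.

Let $Q^0_\cC$ be $Q_\cC$ with the weights of the edges of $\cC$ set to zero. It is independent of $t(\cC)$. For such an edge, Lemma \ref{match}(4) gives $|\partial Q_\cC/\partial t_e|\le1$, so $|Q_\cC-Q^0_\cC|\le\sum_{e\in\cC}\min(t_e,1)$. It follows that
\[
\E t(\cC)|Q_\cC-m^N|^2\le n^{-N}\Big(\E|Q_\cC-m^N|+\frac Nn+n\sum_{e\in\cC}\kappa_e\Big).
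\]
Write $Q_\cC$ as a product of $N$ ratios $\mu_{S-j}/\mu_S$. With the notation of Lemma \ref{local},
\[
\E|Q_\cC-m^N|\le\sum_{j\in\cC}(\vartheta_j+\bar\vartheta+N/n).
\]
The part of \eqref{repl} with $|\cC|=N$ is thus at most $C_N(\bar\vartheta+\bar\kappa_n+1/n)$, which tends to $0$.

\subsubsection{The cycle sums}
For a finitely supported sequence $\mathbf k=(k_3,k_4,\dots)$, let $S_{\mathbf k}$ be $\prod_lk_l!$ times the sum of $w(\cC)$ over families with $k_l$ cycles of length $l$. Equivalently, it is the sum over such families with labelled cycles. Let $\zeta_l=-\sqrt{2v_l/l}\,\xi_l$. We claim that, jointly in $\mathbf k$,
\begin{equation}\label{wick}
S_{\mathbf k}\Rightarrow\prod_l:\!\zeta_l^{k_l}\!:\,,
\end{equation}
with independent limits for the two arrays of signs. Here the Wick powers are defined by $\sum_k:\!\zeta^k\!:u^k/k!=\exp(u\zeta-\frac12u^2\E\zeta^2)$.

Choose $\delta_n\to0$ so slowly that (b) holds with $\delta=\delta_n$. Replace $w_{jk}$ by $w_{jk}I(t_{jk}\le\delta_n)$. By orthogonality, the mean square change in $S_{\mathbf k}$ is at most $C_{\mathbf k}n^{-1}\sum_e\E t_eI(t_e>\delta_n)\to0$.

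Now expand a mixed moment of the truncated sums. A term vanishes unless each edge occurs an even number of times with each array of signs. Suppose the union of its cycles has $v$ vertices and $k$ distinct edges, of total multiplicity $K$. Then the term is $O(n^{-k}\delta_n^{K/2-k})$. All degrees in the union are at least two, so $v\le k$. Only terms with $v=k=K/2$ survive in the limit. For these, the union consists of disjoint cycles, and each is used exactly twice, by two different factors with the same array of signs.

Summing over one such pair of $l$-cycles gives $4v_{n,l}/(2l)+o(1)\to\E\zeta_l^2$. Dropping the disjointness between different pairs costs $O(1/n)$. The limit is therefore the sum over pairings with no pair inside a factor. This is the formula for moments of Wick products \cite[Theorem 3.12]{J}. In particular, the sums over single cycles converge jointly to the $\zeta_l$, and the mean square of the difference between $S_{\mathbf k}$ and the corresponding Wick polynomial in those sums tends to $0$. This proves \eqref{wick}.

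By \eqref{coef}, \eqref{repl}, \eqref{wick} and the sub-mean value inequality, $R$ converges in law, locally uniformly on $\{\Im z>2\}$, to
\[
\exp\Big(-\sum_{l\ge3}\frac{\sqrt{2lv_l}\,\xi_l\,m^l+v_lm^{2l}}l\Big).
\]
The convergence is joint for the two arrays, with independent limits. The limit has no zeros, and by \eqref{psi} its logarithmic derivative is $\Delta((z-\cdot)^{-1})$. Theorem \ref{sym} is proved.

\subsection{Removing the random signs}

We prove Theorem \ref{swap} by Lindeberg's replacement method (compare \cite{Ch}), inserting the signs one at a time. All intermediate matrices satisfy (a) and have the same $t_e$ and $d_j$. Fix one of them and an edge $e=\{j,k\}$. Write $w=w_{jk}$ and $t=|w|^2$. Let $Z(w)=e^{i(\Delta_n(f)+Y_n)}$, with all other entries held fixed. We must bound $\frac12|\E(Z(w)-Z(-w))|$ and sum over $e$.

\subsubsection{Isolating one entry}
Let $U=V-\{j,k\}$ and $\bg=(z-\bw_U)^{-1}$, where $\bw_U$ is the principal submatrix. Let $\bx=(w_{aj})_{a\in U}$ and $\by=(w_{ak})_{a\in U}$, viewed as $(2n-4)\times2$ complex matrices. Let $P_S$ be the characteristic polynomial of $\bw_S$, of degree $|S|$. Put
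\begin{gather*}
A=\frac{P_{U+j}}{P_U},\quad B=\frac{P_{U+k}}{P_U},\quad\hat A=\frac{\mu_{U+j}}{\mu_U},\quad\hat B=\frac{\mu_{U+k}}{\mu_U},\\
q=\bx^*\bg\by,\qquad p=\det q,\qquad\ell=\tr(w^*q).
\end{gather*}
Lemmas \ref{det} and \ref{match}(3) give
\[
\frac{P_V}{P_U}=AB-p-t-\ell,\qquad\frac{\mu}{\mu_U}=\hat A\hat B-r-t,\qquad
r=\sum_{a,b\in U}\sum_{\gamma:a\to b}t_{ja}t(\gamma)t_{bk}\Big(\frac{\mu_{U-\gamma}}{\mu_U}\Big)^2,
\]
where $\gamma$ runs over paths in $U$. Let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. We have $|p|\le\|q\|_2^2$ and $|\ell|\le2|w|\|q\|_2$. By independence and Lemma \ref{match}(2),
\begin{equation}\label{qr}
\E\|q\|_2^2=n^{-2}\E\|\bg\|_2^2\le\frac2{n\eta^2},\qquad\E|r|\le\frac1{n\eta^2}.
\end{equation}

Each of $AB$, $\hat A\hat B$, $P_V/P_U$ and $\mu/\mu_U$ is a product of two numbers with imaginary parts at least $\eta$. This holds for every value of $w$, including $0$. So all arguments of $\log$ below lie in the set $\Omega_\eta$ of Lemma \ref{log}, and we use the branch defined there.

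Let $\Delta_S$ be the statistic $\Delta_n(f)$ formed from $\bw_S$, and let $Y(s)$ be $Y_n$ with $t_e$ replaced by $s\ge0$. Define
\begin{align*}
H(s)&=\Delta_U+Y(s)+\pair{\log(AB-p-s)-\log(\hat A\hat B-r-s)},\\
H_0(s)&=\Delta_U+Y(s)+\pair{\log(AB-s)-\log(\hat A\hat B-s)} .
\end{align*}
These real functions do not depend on $w$. Adding a vertex $a$ to $S$ increases the sum of $\Log(z-\lambda)$ over the zeros of $P_S$ by exactly $\Log(P_{S+a}/P_S)$. Indeed, both are continuous logarithms of the same function, with imaginary parts tending to $\pi/2$ as $z\to i\infty$. The same holds for $\mu_S$. Thus, with $u=AB-p-t$,
\begin{gather}
Z(\pm w)=e^{iH(t)}\exp\big(i\pair{\log(u\mp\ell)-\log u}\big),\label{Z}\\
H_0(0)=\Delta_{U+j}+\Delta_{U+k}-\Delta_U+Y(0).\label{H0}
\end{gather}

\subsubsection{Linearization in $\ell$}
Put $\alpha=|\ell|/\eta^2$ and $\omega(x)=x^3/(1+x)$. The function $\omega$ is increasing, convex and comparable to $\min(x^2,x^3)$. Write the bracket in \eqref{Z} as $\theta_0\pm\theta_1$. Then $\frac12(Z(w)-Z(-w))=ie^{iH(t)}e^{i\theta_0}\sin\theta_1$. By Lemma \ref{log},
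\[
|\theta_1|\le C\!\int\!\alpha\,d|\rho|,\qquad|\theta_0|\le C\!\int\!\min(\alpha,\alpha^2)\,d|\rho|,\qquad|\theta_1+\pair{\ell/u}|\le C\!\int\!\omega(\alpha)\,d|\rho| .
\]
Also $|e^{i\theta_0}\sin\theta_1-\theta_1|\le|\theta_0\theta_1|+C\omega(|\theta_1|)$. The mass of $|\rho|$ is at most one. Chebyshev's inequality for similarly ordered functions and Jensen's inequality therefore give
\begin{equation}\label{taylor}
\tfrac12\big(Z(w)-Z(-w)\big)=-ie^{iH(t)}\pair{\ell/u}+O\Big(\int\omega(\alpha)\,d|\rho|\Big).
\end{equation}

To estimate the error, truncate the quaternion entries of $\bx,\by$ at norm $1$ and recenter them. Call the results $\bx_1,\by_1$, and put $q_1=\bx_1^*\bg\by_1$ and $\tau_j=\sum_{a\ne j}\E t_{ja}I(t_{ja}>1)$. Every row and column of $\bg$ has norm at most $1/\eta$. Hence
\[
\E\|q-q_1\|_2^2\le\frac{C(\tau_j+\tau_k)}{n\eta^2},\qquad\E\|q_1\|_2^2\le\frac C{n\eta^2}.
\]
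The entries of $\bx_1$ and $\by_1$ are independent and centered, with second and fourth moments at most $4/n$. So $\E\|\bx_1^*\mathbf v\|_2^4\le C\|\mathbf v\|_2^4/n$ for fixed $\mathbf v$, and $\E\|\by_1\|_2^4\le C$. This gives $\E\|q_1\|_2^4\le C/(n\eta^4)$, and hence $\E\|q_1\|_2^{5/2}\le C/(n\eta^{5/2})$. For $a,b,c\ge0$ we have
\[
\omega(a(b+c))\le Ca^2\min(a,1)^{1/2}(b^2+b^{5/2})+Ca^2c^2 .
\]
Take $a=|w|$, $b=2\|q_1\|_2/\eta^2$ and $c=2\|q-q_1\|_2/\eta^2$. Then
\begin{equation}\label{err1}
\E\omega(\alpha)\le C\eta_*^{-8}\Big(\frac{\kappa_e}n+\frac{\tau_j+\tau_k}{n^2}\Big).
\end{equation}

\subsubsection{Removing $p$ and $r$}
Fix $z$ and either choice of sign, and put
\[
K(s)=\frac{e^{\pm iH(s)}}{AB-p-s},\qquad K_0(s)=\frac{e^{\pm iH_0(s)}}{AB-s}.
\]
The expectation of the main term in \eqref{taylor} is bounded in modulus by the average over the two signs of $\int|\E\ell K(t)|\,d|\rho|$. Since $w$ is centered and independent of $(q,K(0))$,
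\begin{equation}\label{center}
\E\ell K(t)=\E\ell\big(K(t)-K(0)\big).
\end{equation}
Let $\Theta=|p(z)|+\int(|p|+|r|)\eta_*^{-4}d|\rho|$. By \eqref{qr}, $\E\Theta\le C/(n\eta_*^2)$. Denote derivatives in $s$ by a dot. Lemma \ref{log} gives $|\dot H|+|\dot H_0|\le C$ and $|H-H_0|+|\dot H-\dot H_0|\le C\Theta$. Therefore, for all $s\ge0$,
\[
|K-K_0|+|\dot K-\dot K_0|\le C\eta_*^{-6}\min(\Theta,1)\le C\eta_*^{-6}\Theta^{1/2}.
\]
By independence of $w$, the Cauchy--Schwarz inequality and \eqref{qr},
\begin{align}\label{err2}
\E\big|\ell\big((K-K_0)(t)-(K-K_0)(0)\big)\big|
&\le C\eta_*^{-6}\,\E\big(|w|\min(t,1)\big)\,\E\big(\|q\|_2\Theta^{1/2}\big)\\
&\le C\eta_*^{-8}\kappa_e/n .\notag
\end{align}

\subsubsection{Separating the two rows}
It remains to bound $\E\ell(K_0(t)-K_0(0))$. Condition on $\bw_U$ and $w$. What is left are the independent variables $\mathsf r_j=(\bx,d_j)$ and $\mathsf r_k=(\by,d_k)$. Here $A,\hat A$ depend only on $\mathsf r_j$, and $B,\hat B$ only on $\mathsf r_k$.

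For a function $\phi(\mathsf r_j,\mathsf r_k)$, let $\|\phi\|_\otimes$ be the infimum of $\int\|a_s\|_\infty\|b_s\|_\infty\,d\pi(s)$ over all measurable representations $\phi=\int a_s(\mathsf r_j)b_s(\mathsf r_k)\,d\pi(s)$ with $\pi$ a positive measure. This norm is submultiplicative and invariant under complex conjugation.

The quaternion entries of $\bx$ are independent and centered, with variance $1/n$. Bessel's inequality, applied to each of their four matrix coordinates, gives $\|\E(a(\mathsf r_j)\bx^*)\|_2\le2n^{-1/2}\|a\|_\infty$. The same bound holds for $\by$. Since $\ell=\tr(w^*\bx^*\bg\by)$, it follows that
\begin{equation}\label{bessel}
\big|\E(\ell\phi\mid\bw_U,w)\big|\le\frac{4|w|}{n\eta}\,\|\phi\|_\otimes .
\end{equation}

We have $\Im B\ge\eta$, $|A|\ge\eta$ and $\Im(-t/A)\ge0$. Hence
\begin{gather*}
\frac1{AB-t}=-\frac iA\int_0^\infty e^{-ist/A}e^{isB}\,ds,\\
\Lambda:=\log(AB-t)-\log(AB)=\int_0^\infty(1-e^{-ist/A})e^{isB}\,\frac{ds}s .
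\end{gather*}
The first formula gives $\|(AB-t)^{-1}\|_\otimes\le\eta^{-2}$. In the second,
$|1-e^{-ist/A}|\le\min(2,st/\eta)\le3(1-e^{-st/\eta})$, so
\[
\|\Lambda\|_\otimes\le3\log(1+t/\eta^2)\le3\eta_*^{-2}\log(1+t).
\]
The same holds for the analogous quantity $\hat\Lambda$ built from $\hat A,\hat B$. As $\|\rho\|\le1/12$, we get $\|\pair{\Lambda-\hat\Lambda}\|_\otimes\le\frac12\log(1+t)$. Expanding the exponential in its power series,
\[
\big\|e^{\pm i\pair{\Lambda-\hat\Lambda}}-1\big\|_\otimes\le\sqrt{1+t}-1 .
\]
Now $H_0(t)=H_0(0)+\varphi_{n,e}(t)-\varphi_{n,e}(0)+\pair{\Lambda-\hat\Lambda}$. By \eqref{H0}, $H_0(0)$ is a real function of $\mathsf r_j$ plus a real function of $\mathsf r_k$, so $\|e^{\pm iH_0(0)}\|_\otimes\le1$. For $t\ge1$ we bound $K_0(t)$ and $K_0(0)$ separately. For $t\le1$ we also use $\|(AB-t)^{-1}-(AB)^{-1}\|_\otimes\le t\eta^{-4}$. In both cases
\[
\|K_0(t)-K_0(0)\|_\otimes\le C\eta_*^{-4}\min(t,\sqrt t).
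\]
By \eqref{bessel},
\begin{equation}\label{err3}
\big|\E\ell(K_0(t)-K_0(0))\big|\le C\eta_*^{-5}\kappa_e/n .
\end{equation}

Combining \eqref{taylor}--\eqref{err2} and \eqref{err3}, we obtain
\[
|\E(Z(w)-Z(-w))|\le C\|\rho\|\Big(\frac{\kappa_e}n+\frac{\tau_j+\tau_k}{n^2}\Big).
\]
Since $\sum_j\tau_j\le n\bar\kappa_n$, summing over $e$ proves Theorem \ref{swap}. This completes the proof of Theorem \ref{th1}. \qed

\section{Proofs of Theorems \ref{th2} and \ref{th3}}

Put $g_j=\mu_{V-j}/\mu$ and $h_e=\mu_{V-j-k}/\mu$ for $e=\{j,k\}$. By Lemmas \ref{match}(4) and \ref{test}(1),
\begin{equation}\label{der}
\partial_{t_e}^rN_n(f)=-(r-1)!\pair{h_e^r},\qquad\partial_{d_j}^rN_n(f)=-(r-1)!\pair{g_j^r},\qquad r=1,2,3 .
\end{equation}
All these derivatives are bounded by $C\|f\|$. For $f=f_z:=\Im(z-\cdot)^{-1}$ we have $N_n(f)=\Im\,\partial_z\log\mu$, so \eqref{der} holds with $\Im\,\partial_z$ in place of $\pair{\cdot}$.

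Assume (a) and (b$'$). Lemma \ref{local} and Cauchy's formula show that, for $\Im z=3$,
\begin{equation}\label{gh}
(g_j,g_j')\to(m,m'),\qquad(h_e,h_e')\to(m^2,(m^2)')
\end{equation}
in $L^1$, uniformly in $j$ and $e$. This remains true, uniformly, if any collection of the weights is replaced by their means $1/n$ and $0$, because by Jensen's inequality the $\vartheta_j$ do not increase. It also holds for $h_e$ evaluated at $t_e=0$, because $\partial_{t_e}h_e=h_e^2$ is bounded for $\eta\ge2$.

\subsection{Linearization of $N_n(f)$}

By the Efron--Stein inequality, the variance in \eqref{lin} is at most
\begin{equation}\label{ES}
\sum_e\E\big(N_n(f)-N_n(f)|_{t_e=0}-\Psi_f(t_e)\big)^2+\sum_j\E\big(N_n(f)-N_n(f)|_{d_j=0}-\Phi_f(d_j)\big)^2 .
\end{equation}
The zeros of $\mu$ and of $\mu|_{t_e=0}$ both interlace those of $\mu_{V-j}$. So their counting functions differ by at most one, and $|N_n(f)-N_n(f)|_{t_e=0}|\le\|f'\|_{L^1}$. With \eqref{der}, the expressions inside the squares in \eqref{ES} are bounded by $C\|f\|\min(t_e,1)$ and $C\|f\||d_j|$, respectively. Thus \eqref{ES} is at most $C\|f\|^2b_n^2$. By Lemma \ref{test}(2) it suffices to treat $f=f_z$ with $\Im z=3$.

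Let $\Gamma_s(a,b)=\Im\big({-sb}/(1-sa)\big)$. From \eqref{psi} and the identity $z-d-1/d=m^{-1}(1-dm)(1-m/d)$ we get
\[
\Phi_f(d)=\Gamma_d(m,m'),\qquad\Psi_f(t)=\Gamma_t(m^2,(m^2)').
\]
On the other hand $\mu=(1-t_eh)\,\mu|_{t_e=0}$, where $h=h_e|_{t_e=0}$ is independent of $t_e$. Hence
\[
N_n(f)-N_n(f)|_{t_e=0}=\Gamma_{t_e}(h,h').
\]
Since $m^2\notin[0,\infty)$, the functions $\Gamma_t/\min(t,1)$, $t>0$, are equicontinuous at $(m^2,(m^2)')$. By \eqref{gh}, independence and the uniform bound above, the $e$th term of \eqref{ES} is $o(1)\E\min(t_e^2,1)$, uniformly in $e$. Since $m\notin\mathbb R$, the same argument shows that the $j$th diagonal term is $o(1)\E d_j^2$. This proves \eqref{lin}.

Consequently $L_n(f)^\circ=\Delta_n(f)^\circ+Y_n(f)^\circ+o_{L^2}(b_n)$. Theorem \ref{th1}, applied along subsequences, shows that $\Delta_n(f)^\circ$ is tight. The summands of $Y_n(f)$ are independent and uniformly bounded, so Lindeberg's theorem gives assertion (1). Assertion (2) follows from \eqref{indep} and the convergence of $\E\Delta_n(f)$. Theorem \ref{th2} is proved. \qed

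\subsection{Mean function of $N_n(f)$}

Assume (a) and condition (i) of Theorem \ref{th3}. Then (b$'$) holds, $b_n$ is bounded, and
\begin{equation}\label{four}
\sum_e\E(t_e-1/n)^2I(t_e\le1)\to\frac{M-1}2 .
\end{equation}
We prove that, for $f\in\cF$,
\begin{equation}\label{mean}
\E N_n(f)-n\int f\,dF\to\sigma^2\psi_2(f)+(M-1)\psi_4(f)-\sum_{l\ge1}\psi_{2l}(f).
\end{equation}

Let $N_n^0(f)$ be the value of $N_n(f)$ when all $t_e=1/n$ and all $d_j=0$. Replace the weights by these values one at a time. At each step use Taylor's formula at the mean, keeping the quadratic term for an edge only when $t_e\le1$. The linear terms have expectation zero. Let $1/n<\delta<1$. By \eqref{der}, the remainders are at most $C\|f\|$ times
\[
\delta(t_e-1/n)^2I(t_e\le1)+t_eI(t_e>\delta)\qquad\text{and}\qquad\delta d_j^2+d_j^2I(|d_j|>\delta).
\]
By (i), their total expectation vanishes as $n\to\infty$ and then $\delta\to0$. The same estimates give $|\E N_n(f)-N^0_n(f)|\le C\|f\|$, so we may take $f=f_z$ with $\Im z=3$. By \eqref{der}, \eqref{gh} and \eqref{psi}, the expected second derivatives tend uniformly to $4\psi_4(f)$ for edges and to $2\psi_2(f)$ for diagonal entries. With \eqref{four}, this gives
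\[
\E N_n(f)-N_n^0(f)\to(M-1)\psi_4(f)+\sigma^2\psi_2(f).
\]

For the constant weights, $\mu(z)=n^{-n/2}{\rm He}_n(\sqrt nz)$ is a rescaled Hermite polynomial, and $\mu''/n-z\mu'+n\mu=0$. Thus $s=\mu'/(n\mu)$ satisfies $s^2-zs+1=-s'/n$, that is,
\[
n(s-m)=\frac{s'}{1/m-s}.
\]
Here $\Im(1/m-s)\ge\eta$ and $|s'|\le\eta^{-2}$, so $n|s-m|\le\eta^{-3}$. Integrating vertically from infinity and using Lemma \ref{test}(1), we get $|N_n^0(f)-n\int f\,dF|\le C\|f\|$. Also $s\to m$ locally uniformly, so
\[
n(s-m)\to\frac{mm'}{1-m^2}=-\sum_{l\ge1}\psi_{2l}\big((z-\cdot)^{-1}\big).
\]
By density, $N_n^0(f)-n\int f\,dF\to-\sum_{l\ge1}\psi_{2l}(f)$ for all $f\in\cF$. This proves \eqref{mean}.

\subsection{The proof of Theorem \ref{th3}}

(i)$\Rightarrow$(ii). For $f\in\cF$, \eqref{lin} gives
\[
G_n(f)=\Delta_n(f)+Y_n(f)^\circ+\Big(\E N_n(f)-n\int f\,dF\Big)+o_{L^2}(1).
\]
By (i), the summands of $Y_n(f)^\circ$ satisfy Lindeberg's condition. The functions $\Phi_f,\Psi_f$ are $C^1$ near $0$, with $\Phi_f'(0)=\psi_1(f)$ and $\Psi_f'(0)=2\psi_2(f)$. Splitting at $|d_j|=\delta$ and $t_e=\delta$ as above, and using \eqref{four}, we find
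\[
Y_n(f)^\circ\Rightarrow N\big(0,\ \sigma^2\psi_1(f)^2+2(M-1)\psi_2(f)^2\big).
\]
Now \eqref{indep}, \eqref{mean} and linearity give the convergence in (ii) for functions in $\cF$.

Apply this to a smooth $\chi$ with $0\le\chi\le1$ which equals $1$ on $[-2,2]$ and vanishes off $[-2-\delta,2+\delta]$. Then $\psi_l(\chi)=0$ for $l\ge1$, so $\sum_j(1-\chi(\lambda_j))=-G_n(\chi)\to0$ in probability. Hence, with probability tending to one, all eigenvalues lie in $[-2-\delta,2+\delta]$. For small $\delta$, a function as in (ii) agrees on this interval with an element of $\cF$. This proves (ii).

(ii)$\Rightarrow$(iii). For $f=x^2$ we have $\psi_2=1$, and $\psi_l=0$ for all other $l\ge1$.

(iii)$\Rightarrow$(i). Let $X_i$ run over the independent nonnegative variables $2t_e$ and $d_j^2$. Each has mean $O(1/n)$, and $G_n(x^2)-(\sigma^2-1)=\sum_iX_i^\circ$. By the normal convergence criterion \cite[Theorem 5.15]{K}, the row sums of this null array converge to $N(0,2(M-1))$ if and only if, for every $\delta>0$,
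\begin{gather*}
\sum_i{\rm P}(|X_i^\circ|>\delta)\to0,\qquad\sum_i\E X_i^\circ I(|X_i^\circ|\le1)\to0,\\
\sum_i\Var\big(X_i^\circ I(|X_i^\circ|\le1)\big)\to2(M-1).
\end{gather*}
For large $n$ we have $X_i^\circ\ge-1$, so the second condition says that $\sum_i\E X_i^\circ I(X_i^\circ>1)\to0$. Together with the first, it gives $\sum_i\E X_iI(X_i>\delta)\to0$ for every $\delta>0$. This is the first half of (i). Given this, the diagonal entries contribute $o(1)$ to the sum of variances, and that sum equals $2\sum_{j\ne k}\E t_{jk}^2I(t_{jk}\le1)-2+o(1)$. This gives the second half of (i). \qed

\section{Appendix}

Throughout, $\eta=\Im z>0$. Paths are self-avoiding, and a single vertex is a path with $t(\gamma)=1$.

\begin{lemma}[compare \cite{HL}]\label{match}
For $j\in S$ put $g_j^S=\mu_{S-j}/\mu_S$.
\begin{itemize}
\item[(1)] We have $1/g_j^S=z-d_j-\sum_{k\in S-j}t_{jk}g_k^{S-j}$ and $\Im(1/g_j^S)\ge\eta$. The zeros of $\mu_S$ are real and interlace those of $\mu_{S-j}$. For $T\subset S$, $|\mu_{S-T}/\mu_S|\le\eta^{-|T|}$.
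\item[(2)] Summing over paths $\gamma$ in $S$ that start at $j$, we have $\sum_\gamma t(\gamma)|\mu_{S-\gamma}/\mu_S|^2\le\eta^{-2}$.
\item[(3)] For distinct $j,k\in S$, $\mu_{S-j}\mu_{S-k}-\mu_S\mu_{S-j-k}=\sum_{\gamma:j\to k}t(\gamma)\mu_{S-\gamma}^2$.
\item[(4)] For $e=\{j,k\}\subset S$, $\partial_{t_e}\mu_S=-\mu_{S-j-k}$ and $\partial_{d_j}\mu_S=-\mu_{S-j}$.
\end{itemize}
\end{lemma}

\begin{proof}
Sorting matchings by the partner of $j$ gives $\mu_S=(z-d_j)\mu_{S-j}-\sum_kt_{jk}\mu_{S-j-k}$. This gives (4), and (1) follows by induction on $|S|$. Next,
\[
-\Im g_j^S=|g_j^S|^2\Big(\eta+\sum_kt_{jk}(-\Im g_k^{S-j})\Big).
\]
Iterating this identity shows that the sum in (2) equals $-\Im g_j^S/\eta\le\eta^{-2}$. For (3), expand $\mu_S$ and $\mu_{S-k}$ at $j$. The left side becomes
\[
t_{jk}\mu_{S-j-k}^2+\sum_{a\in S-j-k}t_{ja}\big(\mu_{S-j-a}\mu_{S-j-k}-\mu_{S-j}\mu_{S-j-a-k}\big),
\]
and induction applies.
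\end{proof}

\begin{lemma}\label{det}
With the notation of Section 3,
\[
P_V=\sum_\cC w(\cC)\mu_{V-\cC},\qquad\Im\frac{P_S}{P_{S-j}}\ge\eta,\qquad\frac{P_V}{P_U}=AB-t-\ell-p .
\]
\end{lemma}

\begin{proof}
The Moore--Dyson formula \cite{D70} states that, for real $z$,
\[
P_V(z)=\sum_{\pi\in S_n}\operatorname{sgn}(\pi)\prod_{(j_1\cdots j_l)\text{ cycle of }\pi}\Re\big((z-\bw_n)_{j_1j_2}\cdots(z-\bw_n)_{j_lj_1}\big).
\]
Fixed points and transpositions produce the matching polynomial. Each of the two orientations of a longer cycle gives $-\Re(w_{j_1j_2}\cdots w_{j_lj_1})$. This proves the first identity.

Let $a^\sharp$ be the adjugate of a complex $2\times2$ matrix $a$. The map $\sharp$ is linear, reverses products, and equals $*$ on quaternions. Extend it to block matrices by also transposing the blocks. It fixes $z-\bw_U$, and hence $\bg$. So $\bx^*\bg\bx$ and $\by^*\bg\by$ are scalar matrices, and $\by^*\bg\bx=q^\sharp$.

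Schur's formula and $P_S^2=\det(z-\bw_S)$ now give $A\mathbf I_2=(z-d_j)\mathbf I_2-\bx^*\bg\bx$, the sign being fixed by letting $z\to\infty$. Thus $\Im A\ge\eta$, and the same argument applies to any $S$. Likewise,
\[
\Big(\frac{P_V}{P_U}\Big)^2=\det\begin{pmatrix}A\mathbf I_2&-(w+q)\\-(w+q)^\sharp&B\mathbf I_2\end{pmatrix}=\big(AB-\det(w+q)\big)^2 .
\]
The sign is again fixed at infinity, and $\det(w+q)=t+\ell+p$.
\end{proof}

\begin{lemma}\label{local}
Let the weights be independent, with $\E t_e=1/n$. Put
\[
\vartheta_j=\E|d_j|+\E\Big|\sum_{k\ne j}(t_{jk}-1/n)\Big|,\qquad\bar\vartheta=\frac1n\sum_j\vartheta_j .
\]
For $\eta\ge2$ and $j\in S$,
\[
\E|g_j^S-m|\le\vartheta_j+\bar\vartheta+\frac{n-|S|+1}n .
\]
Under {\rm(a)}, condition {\rm(b)} implies $\bar\vartheta\to0$, and {\rm(b$'$)} implies $\max_j\vartheta_j\to0$.
\end{lemma}

\begin{proof}
Let $c=(n-|S|+1)/n$. By Lemma \ref{match}(1),
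\[
g_j^S-m=g_j^Sm\Big(d_j+\sum_{k\in S-j}t_{jk}(g_k^{S-j}-m)+m\sum_{k\in S-j}(t_{jk}-1/n)-cm\Big).
\]
Here $|g_j^Sm|\le1/4$, and $t_{jk}$ is independent of $g_k^{S-j}$. By Jensen's inequality, the $L^1$ norm of the last sum is at most that of the sum over all $k\ne j$. Induction on $|S|$ bounds $\E|g_j^S-m|$ by $\frac14(\vartheta_j+2\bar\vartheta+3c)$, which proves the estimate. Truncation at level $\delta$ gives $\vartheta_j\le\sigma n^{-1/2}+\delta^{1/2}+2\sum_{k\ne j}\E t_{jk}I(t_{jk}>\delta)$, and the last assertions follow.
\end{proof}

\begin{lemma}\label{log}
Let $\Omega_\eta=\{u:\operatorname{dist}(u,[0,\infty))\ge\eta^2\}$, and let $\log$ have imaginary part in $(0,2\pi)$. If $\Im X,\Im Y\ge\eta$ and $s\ge0$, then $XY-s\in\Omega_\eta$. If $u,u+a\in\Omega_\eta$ and $k\in\{0,1,2\}$, then
\[
\Big|\log(u+a)-\log u+\sum_{i=1}^k\frac{(-a/u)^i}i\Big|\le C\big(|a|/\eta^2\big)^{k+1}.
\]
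\end{lemma}

\begin{proof}
We have $|XY-s|=|X||Y-s/X|\ge\eta^2$. For $|a|\le\eta^2/2$ the estimate is Taylor's formula. Otherwise, the real part of $\log(u+a)-\log u$ is at most $|a|/\eta^2$ in modulus and the imaginary part is at most $2\pi$ in modulus. So each term can be bounded separately.
\end{proof}

The last lemma adapts the use of Poisson kernels in \cite{Sh}.

\begin{lemma}\label{test}
{\rm(1)} For $f\in\cF$ and $z=x+i\eta$, let
\[
d\rho_f(z)=\frac1{\pi\,8!}\big((1+i\partial_x)^9f'\big)(x)\,\eta^8e^{-\eta}\,dx\,d\eta .
\]
Then $\int\eta_*^{-8}d|\rho_f|\le C\|f\|$, and for real $a,b$,
\[
f(a)-f(b)=\Im\int\big(\Log(z-a)-\Log(z-b)\big)\,d\rho_f(z).
\]
{\rm(2)} The functions $f_z=\Im(z-\cdot)^{-1}$ with $\Im z=3$ span a dense subspace of $\cF$.
\end{lemma}

\begin{proof}
The bound in (1) is immediate. The integrand is at most $|a-b|/\eta$ in modulus, so both sides of the identity are continuous in $f$. We may therefore assume that $f$ is a Schwartz function. Put $\phi(\xi)=\int e^{i\xi x}f'(x)\,dx$. Using $(z-a)^{-1}=-i\int_0^\infty e^{i\xi(z-a)}d\xi$ and $\int_0^\infty\eta^8e^{-\eta(1+\xi)}d\eta=8!(1+\xi)^{-9}$, we obtain
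\[
-\Im\int\frac{d\rho_f(z)}{z-a}=\frac1\pi\Re\int_0^\infty e^{-i\xi a}\phi(\xi)\,d\xi=f'(a).
\]
Integrating in $a$ proves (1).

For (2), the functions whose Fourier transforms lie in $C_c^\infty$ are dense in $\cF$. The Fourier transform of $f_{3i}$ is a multiple of $e^{-3|\xi|}$. So each such function equals $f_{3i}*g$, where the Fourier transform of $g$ is Lipschitz and compactly supported. Then $(1+|x|)g\in L^2$, and hence $g\in L^1$. The convolution is a Bochner integral in $\cF$ of translates of $f_{3i}$, so it lies in their closed span.
\end{proof}

\end{document}
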